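# An Optimal Polynomial-Time Procedure for Sparse Signal Identification under General Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper studies the identification of the sparse non-zero components in the difference of two high dimensional Gaussian means when the dependence has no structure. The Bayes oracle sums over $2^p$ supports, and efficient procedures have been shown to reach its identification boundary only for special covariance structures. We prove that no such structure is needed. Suppose the correlation matrix is known or consistently estimated, and its inverse has bounded diagonal. Then a single polynomial-time procedure, Decoy-Assisted Reweighting and Excising (DARE), controls the false discovery rate in finite samples and recovers almost all signals at every interior point of the region where any procedure can. The gap between its power and the oracle's tends to zero in measure on the plane of sparsity and signal strength. Neither the sparsity nor the signal distribution has to be known. The ranking step has a corresponding optimality in linear regression with any column-normalized design. We also show that under general dependence the boundary can jump, and can fall as the signals become sparser.

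## 1. Introduction

The expression levels of different genes are correlated, and this correlation can help in finding the genes that differ between two populations. Following Li and Zhong (2014), consider independent observations
$$X_{ij}\sim \mathrm N(\mu_i,\Sigma_i),\qquad i=1,2,\quad 1\le j\le n_i,$$
in dimension $p\ge16$. The goal is to find the support $S$ of $\delta=\mu_1-\mu_2$. Put
$$n=\frac{n_1n_2}{n_1+n_2},\qquad \Sigma=(\sigma_{kl})=\frac n{n_1}\Sigma_1+\frac n{n_2}\Sigma_2,\qquad \Omega=(\omega_{kl})=\Sigma^{-1},\qquad \tau=2\log p .$$
With $\theta=\delta\sqrt{n/\tau}$,
$$X=\sqrt{n/\tau}\,(\bar X_1-\bar X_2)\sim \mathrm N(\theta,\Sigma/\tau).\tag{1.1}$$

Suppose that a random fraction $p^{-\beta}$ of the $\theta_k$ have magnitude $\sqrt r$ and the rest vanish. Under independence, almost all signals can be identified if $r>\beta$, and almost none if $r<\beta$. Li and Zhong (2014) showed that dependence lowers this boundary to between $\beta/\max_k\omega_{kk}$ and $\beta/\min_k\omega_{kk}$. Their DATE procedure transforms the data by $\Omega$, as in Hall and Jin (2010), and then treats small clusters of coordinates separately. It requires $\beta>1/2$, bounded eigenvalues and a sparse $\Omega$. They left open the construction of an optimal procedure under general dependence.

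Ranking the coordinates by posterior probability is optimal for any $\Sigma$, but a direct computation takes exponential time (Xie, Cai, Maris and Li, 2011). Efficient substitutes have relied on structure. Sun and Cai (2009) used a hidden Markov model. In regression, Ji and Jin (2012) and Jin, Zhang and Zhang (2014) obtained optimal phase diagrams for sparse Gram matrices, and Ke, Jin and Fan (2014) did so for Gram matrices that a linear filter makes sparse. Ghosh and Chakrabarti (2026) matched the oracle under one-factor dependence. For arbitrary designs with a random support, Chandrasekaran, Meka and Stavropoulos (2025) gave a polynomial-time bound on the prediction error. That bound loses polynomial factors in the number of signals, so it does not locate a boundary.

We show that the exact boundary is attained in polynomial time whenever the $\omega_{kk}$ are bounded. For signals of equal strength the result reads as follows.

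> If any procedure identifies almost all signals at $(\beta',r')$, then DARE does so at every $(\beta,r)$ with $0<\beta-\beta'<r-r'$.

The matrix $\Omega$ may be dense, its condition number may grow polynomially, and $\beta$ may be anywhere in $(0,1)$.

The proof does not compute the boundary. DARE adds artificial signals, called decoys, and withdraws them gradually while updating a weight for each coordinate. We show that the weights gain information as fast as the posterior distribution does. The comparison uses the I-MMSE identity of Guo, Shamai and Verdú (2005), in the spirit of the area arguments of coding theory (Méasson, Montanari and Urbanke, 2008; Reeves and Pfister, 2024). Revealing Gaussian data in small increments comes from stochastic localization (Eldan, 2013). Iterative reweighting goes back at least to Clarkson (1995), and setting aside a few influential directions is also central in Chandrasekaran et al. (2025).

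Section 2 defines the oracle benchmark and gives a lower bound for the boundary. Section 3 constructs the weights and establishes their optimality. Section 4 presents DARE and the main theorems. Section 5 gives two examples, and Section 6 discusses the scope of the results. Proofs are in the Appendix.

## 2. Lower Bounds for Signal Identification under General Dependence

We use two conditions, in which $\beta\in(0,1)$, $0<\underline r\le\bar r$ and $\bar\omega$ are constants.

**(C1).** The $\theta_k$ are i.i.d. from $(1-p^{-\beta})h_0+p^{-\beta}\pi_p$. Here $h_0$ is the point mass at $0$, and $\pi_p$ is any distribution on $\{a:\underline r\le a^2\le\bar r\}$.

**(C2).** $\sigma_{kk}\le1$ and $\omega_{kk}\le\bar\omega$ for all $k$.

The first half of (C2) is a normalization. The second says that no noise coordinate is almost a linear function of the others. In regression, where $\Omega$ is the Gram matrix, it is the usual normalization of the columns.

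For a selected set $\mathcal R$, the false discovery rate and the true positive rate are
$$\mathrm{FDR}=\mathrm E\frac{|\mathcal R\setminus S|}{|\mathcal R|\vee1},\qquad \mathrm{TPR}(\mathcal R)=\frac{\mathrm E|\mathcal R\cap S|}{p^{1-\beta}} .$$
Our benchmark is
$$\mathrm{TPR}^*(\beta,\pi_p)=\sup\big\{\mathrm{TPR}(\mathcal R):\ |\mathcal R|\le p^{1-\beta}\log p\big\}.\tag{2.1}$$
The supremum is over all randomized rules based on $X$, which may use $\Sigma$, $\beta$, $\pi_p$ and unlimited computation. This covers all two-sample procedures invariant under a common shift of the means. The supremum is attained by ranking the probabilities $\mathrm P(\theta_k\neq0\mid X)$.

Suppose a procedure has $\mathrm{FDR}\to0$, or has $\mathrm E|\mathcal R|=O(p^{1-\beta})$, as it does when its marginal FDR is at most a fixed $\alpha<1$. Since $|S|/p^{1-\beta}\to1$ in $L^2$, it obeys the size constraint in (2.1) with probability tending to one, and hence
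$$\mathrm{TPR}(\mathcal R)\le \mathrm{TPR}^*(\beta,\pi_p)+o(1).\tag{2.2}$$

When $\pi_p$ is the point mass at $\sqrt r$ we write $\mathrm{TPR}^*(\beta,r)$. The *identifiable region* of a sequence of covariance matrices is
$$\mathcal I=\{(\beta,r):\mathrm{TPR}^*(\beta,r)\to1\},$$
and the identification boundary is the boundary of $\mathcal I$.

Without eigenvalue conditions, $\omega_{kk}$ can overstate the benefit of dependence, because directions with little noise are contaminated by the other signals. This is captured by
$$\omega_k(b)=\big[(\Sigma+p^{-b}\,\mathrm{Id})^{-1}\big]_{kk}\le\omega_{kk}.$$

**Theorem 1.** Assume (C1) and (C2). For every $\gamma>0$,
$$\mathrm{TPR}^*(\beta,\pi_p)\le\frac1p\sum_{k=1}^p\pi_p\{a:a^2\omega_k(\beta)>\beta-\gamma\}+o(1).$$

A weak form of sparsity gives a bound in the other direction.

**Theorem 2.** Assume (C1) and (C2). Let $0<b<\beta$ and $Q=(\Sigma+p^{-b}\,\mathrm{Id})^{-1}$. Suppose that $\max_k\#\{l:|Q_{kl}|>\eta\}\le p^{o(1)}$ for each $\eta>0$. Then for every $\gamma>0$,
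$$\mathrm{TPR}^*(\beta,\pi_p)\ge\frac1p\sum_{k=1}^p\pi_p\{a:a^2\omega_k(b)>\beta+\gamma\}-o(1).$$

If $\lambda_{\min}(\Sigma)\ge p^{-o(1)}$, the hypothesis holds automatically and $\omega_k(b)=\omega_{kk}+o(1)$. The threshold for coordinate $k$ is then $r=\beta/\omega_{kk}$. In general Theorem 1 is not sharp, as Section 5 shows. We therefore compare our procedure directly with the oracle.

## 3. Data Transformation

Suppose $X\sim\mathrm N(\theta,\Sigma/t)$ with $t=t_1+t_2$, and let $g\sim \mathrm N(0,\Sigma)$ be independent of $X$. Then
$$X+\sqrt{t_2/(t_1t)}\;g\qquad\text{and}\qquad X-\sqrt{t_1/(t_2t)}\;g\tag{3.1}$$
are independent, with mean $\theta$ and covariances $\Sigma/t_1$ and $\Sigma/t_2$ (see Rasines and Young, 2023). By repeated splitting and whitening we may therefore work with
$$y_j=m+\Delta^{-1/2}g_j,\qquad g_j\stackrel{i.i.d.}{\sim}\mathrm N(0,\Gamma),\qquad j=1,\dots,J,\tag{3.2}$$
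where $m=A\theta$ and the total precision is $T=J\Delta$. In this section $A$ is any known matrix with $p$ columns $A_1,\dots,A_p$, of any rank. We assume only the following.

**(D).** $\max_k\|A_k\|=O(1)$, $\ \|\Gamma-\mathrm{Id}\|\to0$ in spectral norm, and $T\asymp\log p$.

We take
$$J=\Big\lceil \frac T{\sqrt{\log\log p}}\Big\rceil,\quad \Delta=\frac TJ,\quad K=\lceil\log\log p\rceil,\quad L=\sqrt{\log p},\quad G=\lceil\log p\rceil .$$
Under (D), for every constant $C$,
$$\Delta\to\infty,\qquad K\to\infty,\qquad K^J=p^{o(1)},\qquad K+\Delta^2e^{C\Delta}=o(L),\qquad L\Delta=o(T).\tag{3.3}$$

Multiplying the data by $\Omega$ amounts to correlating $y_j$ with each $A_k$. This creates fake signals at columns correlated with true ones. We suppress them by projecting out the directions shared by many of the currently plausible columns. Such a projection depends on the data, and hence on the signals. The decoys supply fresh randomness at each step, which lets us control this dependence.

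**A run with amplitude $a$ and size $s$.** Put $v_k=aA_k$, $s_j=sK^{J-j}$ and $w_{0,k}=1$. Place an independent Poisson$(s_0/p)$ number of decoys at each coordinate, and call the resulting multiset $N_0$. For $j=1,\dots,J$ do the following.

1. Keep each decoy of $N_{j-1}$ independently with probability $1/K$, to obtain $N_j$. With $x_j=\sum_{k\in N_j}v_k$, let
$$z_j=x_j-\frac{x_{j-1}-x_j}{K-1}.$$
2. Let $\Pi_j$ be the orthogonal projection onto the eigenvectors of
$$H_j=\frac1p\sum_{k=1}^p(1+w_{j-1,k})\,v_kv_k^\top$$
with eigenvalue at most $1/(Ls_j)$. Put $u_k=\Pi_jv_k$.
3. Let $\ell_{j,k}$ be the point of $[-\|u_k\|^2/2,\ \|u_k\|^2/2]$ nearest to $\langle u_k,y_j+z_j\rangle-\|u_k\|^2/2$. Set
$$w_{j,k}=\frac{w_{j-1,k}\,e^{\Delta\ell_{j,k}}}{Z_j},\qquad Z_j=\frac1p\sum_{k=1}^pw_{j-1,k}\,e^{\Delta\ell_{j,k}} .$$

The output is $w=w_J$, whose entries average to one. Sums over $N_j$ count multiplicities, and we identify $N_j$ with its vector of counts.

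A decoy that survives all $J$ steps enters the data exactly as a true signal of amplitude $a$ does. So we study the weights of the survivors, treating $m$ as a fixed perturbation. With $\bar v=p^{-1}\sum_kv_k$, call $m$ *admissible* if
$$m=m_0+\lambda\bar v,\qquad \|m_0\|^2\le s,\quad |\lambda|\le s .$$

Let $N$ have independent Poisson$(s/p)$ entries, and let $x=aAN$ and $y=x+t^{-1/2}g$ with $g\sim \mathrm N(0,\Gamma)$. Define the mutual information and the minimum mean square error per signal by
$$\iota(s,t)=\frac{I(N;y)}s,\qquad M(s,t)=\frac{\mathrm E\|\Gamma^{-1/2}\{x-\mathrm E(x\mid y)\}\|^2}s .$$
Also let $F(s)=T^{-2}\int_0^{2T}\iota(s,t)\,dt$. The next lemma is the key estimate.

**Lemma 2.** Assume (D), $|a|=O(1)$ and $s\ge\log p$. Let $h=L\Delta$. Uniformly in $j$ and in admissible $m$,
$$\frac1s\,\mathrm E\sum_{k\in N_J}\log\frac{w_{j,k}}{w_{j-1,k}}\ \ge\ \frac\Delta2\,M\big(s_j,(j-1)\Delta+h\big)-o(\Delta).$$

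Since $\partial_t\iota=M/2$, summing over $j$ leads to the following.

**Lemma 3.** Suppose in addition that $F(s)-F(K^Js)\to0$. Uniformly in admissible $m$,
$$\frac1s\,\mathrm E\sum_{k\in N_J}\log w_k\ \ge\ \iota(s,T)-o(\log p).$$

By Lemma 1 in the Appendix, no weights computed from the same observations can exceed $\iota(s,T)$. Thus the run extracts asymptotically all the information.

To avoid choosing $a$ and $s$, let $W=(W_k)$ be the average of the outputs of the $O(\log^3p)$ runs with
$$a\in\{i/G:\ i\in\mathbb Z,\ 0<|i|\le G^2\},\qquad s\in\{1,K,K^2,\dots\}\cap[1,p].$$

**Theorem 3.** Assume (C1) and (D), with $m=A\theta$ in (3.2). Fix $\beta'\in(0,\beta)$, $b,c\in(0,1)$ and $\gamma>0$. Consider a second model
$$y'=A\theta'+(T')^{-1/2}g,\qquad g\sim\mathrm N(0,\Gamma),\qquad T'\le cT,$$
where $\theta'$ follows (C1) with $(\beta',\pi_p)$. Let $\mathcal R'$ be any rule based on $y'$ with $|\mathcal R'|\le p^{1-b}$, and let $\mathrm{TPR}'$ be its true positive rate in that model. Then $\mathcal R=\{k:W_k\ge p^{b-\gamma}\}$ satisfies
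$$|\mathcal R|\le p^{1-b+\gamma}\qquad\text{and}\qquad \mathrm{TPR}(\mathcal R)\ge\mathrm{TPR}'-o(1).$$

Theorem 3 applies to Gaussian linear regression with any column-normalized design, including designs with far fewer rows than columns. At every list size, screening by $W$ is as good as screening by the posterior probabilities, up to arbitrarily small changes in the exponents.

## 4. DARE Procedure to Recover Signals

The covariance matrix enters the procedure through the following condition.

**(C3).** We have a positive definite $\hat\Omega$ and $\lceil\tau\rceil$ vectors with distribution $\mathrm N(0,\Sigma)$. They are independent of each other and of $(\theta,X)$, and $\|\hat\Omega^{1/2}\Sigma\hat\Omega^{1/2}-\mathrm{Id}\|\to0$ in probability.

If $\Sigma$ is known, (C3) is no restriction. Otherwise, within-sample contrasts provide $\min(n_1,n_2)-1$ independent $\mathrm N(0,\Sigma)$ vectors. One can set aside $\lceil\tau\rceil$ of them and estimate $\Omega$ from the rest. Under the conditions of Li and Zhong (2014), the estimator of Cai, Liu and Luo (2011) suffices.

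Given a level $\alpha$, put $\alpha'=\alpha/\{G(1+\log p)\}$. For each $\kappa\in\{1/G,\dots,(G-1)/G\}$, carry out three steps.

1. *Splitting.* With $T=(1-\kappa)\tau$, use (3.1) to split $X$ into independent $X^{(0)}\sim\mathrm N(\theta,\Sigma/(\kappa\tau))$ and $X^{(1)},\dots,X^{(J)}\sim\mathrm N(\theta,\Sigma/\Delta)$.
2. *Reweighting.* Compute $W$ as in Section 3, with $A=\hat\Omega^{1/2}$ and $y_j=AX^{(j)}$.
3. *Excising.* Let $P_k=2\bar\Phi(\sqrt{\kappa\tau}\,|X^{(0)}_k|)$, where $\bar\Phi$ is the standard normal tail. Let $R$ be the largest integer for which at least $R$ indices satisfy $P_k\le\alpha'W_kR/p$. Let $\mathcal R_\kappa$ be the set of these indices.

DARE selects $\bigcup_\kappa\mathcal R_\kappa$. Its cost is that of $O(\log^5p)$ products and eigendecompositions of $p\times p$ matrices. The excising step is the procedure of Benjamini and Yekutieli (2001) with weights (Blanchard and Roquain, 2008), applied to held-out data as in Wasserman and Roeder (2009).

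Write $\sqrt c\,\pi_p$ for the law of $\sqrt c\,a$ when $a\sim\pi_p$.

**Theorem 4.** Assume (C2) and (C3).

(i) For every fixed $\delta\in\mathbb R^p$, DARE has $\mathrm{FDR}\le\alpha$.

(ii) Assume also (C1) and $\alpha\ge p^{-o(1)}$. Let $c\in(0,1)$ and $\beta'\in(0,\beta)$ satisfy $\beta-\beta'<(1-c)\underline r$. Then
$$\mathrm{TPR}^{\rm DARE}(\beta,\pi_p)\ \ge\ \mathrm{TPR}^*(\beta',\sqrt c\,\pi_p)-o(1).$$

The procedure does not depend on $\beta'$ or $c$, which may be taken arbitrarily close to $\beta$ and $1$. This gives optimality on the phase plane.

**Theorem 5.** Assume (C1)–(C3) with $\pi_p$ the point mass at $\sqrt r$, and let $\alpha=1/\log p$.

(i) At every interior point of $\mathcal I$, DARE has $\mathrm{FDR}\to0$ and $\mathrm{TPR}\to1$. Outside $\mathcal I$, no procedure has both properties.

(ii) For every compact rectangle $\mathcal K\subset(0,1)\times(0,\infty)$,
$$\iint_{\mathcal K}\big|\mathrm{TPR}^{\rm DARE}(\beta,r)-\mathrm{TPR}^*(\beta,r)\big|\,d\beta\,dr\longrightarrow0 .$$

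Part (ii) also covers regions where only a fraction of the signals can be found. It does not require $\mathrm{TPR}^*$ to converge.

## 5. Examples

Both examples satisfy (C2), have a dense $\Omega$ with constant diagonal, and use signals equal to $\sqrt r$. Let $c>0$ be fixed.

**(a) A boundary with a jump.** Fix $b\in(0,1)$. Let $\Psi$ be the Gram matrix of $p$ unit vectors in dimension $d=\lceil p^{1-b}\rceil$, with $\Psi^2=(p/d)\Psi$ and $\max_{k\ne l}|\Psi_{kl}|\to0$. For $p$ a power of two, $d$ random rows of a Hadamard matrix give such vectors with high probability.

Let $\Omega=\mathrm{Id}+c\Psi$, so that $\omega_{kk}=1+c$. Computing on the two eigenspaces of $\Psi$ gives, for $\beta\ne b$,
$$(\Sigma+p^{-\beta}\,\mathrm{Id})^{-1}=\{1+o(1)\}\,\mathrm{Id}+\{c\,\mathbf 1(\beta>b)+o(1)\}\,\Psi .$$
By Theorems 1 and 2, the boundary is $r=\beta$ for $\beta<b$ and $r=\beta/(1+c)$ for $\beta>b$. Dependence does not lower the boundary until the signals are sparse enough.

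**(b) A boundary above the lower bound.** Arrange $p=q^2$ coordinates in a square array, and define $\Omega$ by
$$\theta^\top\Omega\theta=\|\theta\|^2+c\sum_{\rm rows}(\text{row sum})^2+c\sum_{\rm columns}(\text{column sum})^2 .$$
Then $\omega_{kk}=1+2c$. Section A.9 shows that the boundary is
$$r=\beta\quad(\beta<\tfrac12),\qquad\qquad r=\max\Big\{1-\beta,\ \frac\beta{1+2c}\Big\}\quad(\beta>\tfrac12).\tag{5.1}$$
It rises, falls and rises again. For $\beta>1/2$, Theorem 1 gives only $\beta/(1+2c)$. The term $1-\beta$ is the cost of matching the active rows to the active columns.

By Theorem 5, DARE attains both boundaries without modification.

## 6. Discussion

In earlier efficient procedures, structure in the dependence served to break the problem into small pieces. Theorem 5 shows that it is not needed to reach the identification boundary. Under (C1)–(C3), the difference between polynomial-time and unrestricted inference vanishes in measure on the phase plane.

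The theorems compare DARE with the oracle at a slightly different $\beta$, and we do not expect that this can be avoided. With $s$ signals and a Gaussian design having on the order of $s\log p$ rows, a computational gap is conjectured (Gamarnik and Zadik, 2022). For a given design this regime is a single value of $\beta$, like the jump in Example (a).

The results have three limitations. They concern the boundary and the limiting power, and do not give the polynomial rate of the false non-discovery rate studied by Li and Zhong (2014) for sparse $\Omega$. They do not cover unbounded $\omega_{kk}$. Finally, the error terms in the proofs vanish extremely slowly, so no claim is made about the power of DARE at moderate $p$.

## Appendix: Technical Details

The letter $C$ denotes constants depending only on the fixed quantities in the assumptions. Asymptotic statements hold along every sequence satisfying the assumptions, and hence uniformly.

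### A.1. Lemma 1

**Lemma 1.** Assume (D) and $|a|=O(1)$.

(a) $\iota(s,t)=\frac12\int_0^tM(s,t')\,dt'$, where $M(s,\cdot)$ is non-increasing and $0\le M\le C$.

(b) $\iota(Ks,t)\le\iota(s,t)$.

(c) Let $N$ have independent Poisson$(s/p)$ entries. Let $f_1,\dots,f_p$ be functions of a random element $\mathcal D$, bounded away from zero for each $p$, with $\sum_kf_k\le p$. Then $\mathrm E\sum_{k\in N}\log f_k\le I(N;\mathcal D)$.

*Proof.* (a) Guo, Shamai and Verdú (2005) proved that if $\mathrm E\|\xi\|^2<\infty$ and $g$ is an independent standard normal vector, then
$$\frac d{dt}I(\xi;\sqrt t\,\xi+g)=\frac12\,\mathrm E\|\xi-\mathrm E(\xi\mid\sqrt t\,\xi+g)\|^2 .$$
Apply this to $\xi=\Gamma^{-1/2}x$. The error is non-increasing in $t$, and it is at most $\mathrm E\|\xi-\mathrm E\xi\|^2\le Cs$.

(b) Write the Poisson vector of size $Ks$ as a sum of $K$ independent vectors $N^{(i)}$ of size $s$. By the chain rule and independence,
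$$Ks\,\iota(Ks,t)=\sum_iI\big(N^{(i)};y\mid N^{(l)},\,l<i\big)\le\sum_iI\big(N^{(i)};y\mid N^{(l)},\,l\ne i\big)=Ks\,\iota(s,t).$$

(c) Under the product of the laws of $N$ and $\mathcal D$,
$$\mathrm E\prod_kf_k^{N_k}=\mathrm E\exp\Big\{\frac sp\sum_k(f_k-1)\Big\}\le1 .$$
The claim follows from the Donsker–Varadhan inequality $\mathrm E_P\phi\le \mathrm{KL}(P\|Q)+\log\mathrm E_Qe^\phi$. ∎

### A.2. Proof of Lemma 2

Fix $j$, and let $\mathcal F$ be generated by $N_0,\dots,N_{j-1}$ and $g_1,\dots,g_{j-1}$. Then $w_{j-1}$, $\Pi_j$ and the $u_k$ are $\mathcal F$-measurable. Since $\mathrm{tr}\,H_j\le C$, the definition of $\Pi_j$ gives
$$\mathrm{tr}(\mathrm{Id}-\Pi_j)\le CLs_j,\qquad \frac1p\sum_k(1+w_{j-1,k})\langle u_k,z\rangle^2\le\frac{\|\Pi_jz\|^2}{Ls_j}\quad\text{for all }z.\tag{A.1}$$
Taking $z=\bar v$ and using Jensen's inequality gives $\|\Pi_j\bar v\|^2\le1/(Ls_j)$. Hence, for admissible $m$,
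$$\|\Pi_jm\|\le2\sqrt{s_j}.\tag{A.2}$$

We can write $z_j=\sum_{l\in N_{j-1}}\zeta_lv_l$, where $\zeta_l=1$ if decoy $l$ is kept and $\zeta_l=-1/(K-1)$ otherwise. Given $\mathcal F$, the $\zeta_l$ are independent with mean $0$ and variance $1/(K-1)$. Put
$$d_j=\frac1{s_j}\mathrm E\sum_{k\in N_j}\|u_k\|^2\le C,\qquad\text{so that}\qquad \mathrm E\|\Pi_jz_j\|^2=\frac K{K-1}\,s_jd_j.\tag{A.3}$$
The later thinnings are independent of the first $j$ steps. So the left side of the lemma equals
$$\frac\Delta{s_j}\,\mathrm E\sum_{k\in N_j}\ell_{j,k}-\frac1{s_j}\,\mathrm E\big(|N_j|\log Z_j\big).\tag{A.4}$$

*Step 1: the normalization costs $o(\Delta)$.* Condition on $\mathcal F$ and $N_j$. Truncation can raise a score only to a non-positive value. So if $\langle u_k,m+z_j\rangle\le1/\Delta$, averaging over $g_j$ gives
$$\mathrm E_{g_j}e^{\Delta\ell_{j,k}}\le1+\exp\Big\{1+\frac\Delta2u_k^\top(\Gamma-\mathrm{Id})u_k\Big\}\le e^{o(\Delta)}.$$
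By (A.1), the sum of $w_{j-1,k}/p$ over the remaining $k$ is at most $\Delta^2\|\Pi_j(m+z_j)\|^2/(Ls_j)$. By (A.2) and (A.3), this has expectation at most $C\Delta^2/L$. As $|\ell_{j,k}|\le C$, (3.3) yields
$$\mathrm EZ_j\le e^{o(\Delta)}+C\Delta^2e^{C\Delta}/L\le e^{o(\Delta)}.$$
Moreover $|\log Z_j|\le C\Delta$, and $|N_j|$ is Poisson$(s_j)$. Therefore
$$\frac1{s_j}\mathrm E\big(|N_j|\log Z_j\big)\le\log\mathrm EZ_j+\frac{C\Delta}{\sqrt{s_j}}\le o(\Delta).\tag{A.5}$$

*Step 2: a kept decoy scores $d_j/2$ on average.* For a kept decoy $k$,
$$\langle u_k,y_j+z_j\rangle-\frac{\|u_k\|^2}2=\frac{\|u_k\|^2}2+\xi_k+\langle u_k,m\rangle+\frac{\langle u_k,g_j\rangle}{\sqrt\Delta},$$
where $\xi_k=\sum_{l\ne k}\zeta_l\langle u_k,u_l\rangle$ is a sum over the other decoys of $N_{j-1}$. Truncation is 1-Lipschitz and fixes $\|u_k\|^2/2$. It therefore suffices to bound the averages of the absolute values of the last three terms. The Gaussian term contributes at most $C/\sqrt\Delta$.

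For $\xi_k$, let $\Xi=\sum_{l\in N_{j-1}}v_lv_l^\top$. Given $\mathcal F$, the variable $\xi_k$ is independent of $\zeta_k$, so
$$\mathrm E\sum_{k\in N_j}\xi_k^2\le\frac{\mathrm E\|\Pi_j\Xi\Pi_j\|_F^2}{K(K-1)} .$$
The Poisson variance formula gives $\mathrm E\|\Xi-\mathrm E\Xi\|_F^2\le Cs_{j-1}$. The matrix $\Pi_j(\mathrm E\Xi)\Pi_j$ is positive semidefinite with trace at most $Cs_{j-1}$, and by (A.1) its norm is at most $K/L\le1$. Hence $\mathrm E\|\Pi_j\Xi\Pi_j\|_F^2\le Cs_{j-1}$. By the Cauchy–Schwarz inequality,
$$\frac1{s_j}\mathrm E\sum_{k\in N_j}|\xi_k|\le\frac C{\sqrt K}.$$

For the term containing $m$, we first show that
$$\mathrm E\sup_{\|z\|\le1}\Big\{\sum_{k\in N_{j-1}}|\langle v_k,z\rangle|-\frac{s_{j-1}}p\sum_{k=1}^p|\langle v_k,z\rangle|\Big\}\le C\sqrt{s_{j-1}}.\tag{A.6}$$
By Jensen's inequality, the centering term may be replaced by the sum over an independent copy of $N_{j-1}$. The difference is then a sum over a Poisson multiset of mean size $2s_{j-1}$ with independent uniform signs $\varepsilon_k$. The contraction inequality (Ledoux and Talagrand, 1991, Section 4.2) states that $\mathrm E\sup_t\sum\varepsilon_k\phi(t_k)\le\mathrm E\sup_t\sum\varepsilon_kt_k$ for 1-Lipschitz $\phi$. So the left side of (A.6) is at most $\mathrm E\|\sum\varepsilon_kv_k\|\le C\sqrt{s_{j-1}}$.

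Now apply (A.6) with $z=\Pi_jm/(2\sqrt{s_j})$, which is allowed by (A.2), and bound the centering term by (A.1). This gives
$$\frac1{s_j}\mathrm E\sum_{k\in N_j}|\langle u_k,m\rangle|=\frac1{s_{j-1}}\mathrm E\sum_{k\in N_{j-1}}|\langle v_k,\Pi_jm\rangle|\le\frac2{\sqrt L}+\frac C{\sqrt K}.$$
Altogether,
$$\frac1{s_j}\mathrm E\sum_{k\in N_j}\ell_{j,k}\ge\frac{d_j}2-o(1).\tag{A.7}$$

*Step 3: $d_j$ is at least the Bayes error.* Consider an observer who sees $x_j+\Delta^{-1/2}g_i$ for $i<j$, and also $x_j+h^{-1/2}g'$ with a new $g'\sim \mathrm N(0,\Gamma)$. These are equivalent to one observation of $x_j$ with precision $(j-1)\Delta+h$. Give the observer also the discarded decoys $N_{i-1}-N_i$ for $i\le j$. By Poisson thinning they are independent of $N_j$, so the smallest possible error is still $s_jM(s_j,(j-1)\Delta+h)$.

Since $m$ is fixed, the observer can form $y_i+z_i$ for all $i<j$, and hence $\Pi_j$. So the observer can compute
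$$\hat x=(\mathrm{Id}-\Pi_j)(x_j+h^{-1/2}g')+\Pi_j\,\frac{x_{j-1}-x_j}{K-1}.$$
The error is $x_j-\hat x=\Pi_jz_j-h^{-1/2}(\mathrm{Id}-\Pi_j)g'$. By (A.1) and (A.3),
$$M\big(s_j,(j-1)\Delta+h\big)\le\|\Gamma^{-1}\|\Big(\frac K{K-1}\,d_j+\frac{CL}h\Big)=d_j+o(1).$$
Together with (A.4), (A.5) and (A.7), this proves the lemma. ∎

### A.3. Proof of Lemma 3

Let $\varphi=F(s)-F(s_0)\ge0$ and $\nu=h+T\sqrt\varphi=o(T)$. For $t\in[(j-1)\Delta+h,\ j\Delta+h]$, Lemma 1(a) and (b) give
$$\frac12M\big(s_j,(j-1)\Delta+h\big)\ge\frac{\iota(s_j,t+\nu)-\iota(s_j,t)}\nu\ge\frac{\iota(s_0,t+\nu)-\iota(s,t)}\nu .$$
Integrate over $t$, sum over $j$ and apply Lemma 2. The function $\iota(s,\cdot)-\iota(s_0,\cdot)$ is non-negative, with integral $T^2\varphi$ on $[0,2T]$. Hence
$$\frac1s\mathrm E\sum_{k\in N_J}\log w_k\ge\frac1\nu\int_h^{T+h}\{\iota(s,t+\nu)-\iota(s,t)\}\,dt-\frac{T^2\varphi}\nu-o(T).$$
The first term on the right equals
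$$\frac1\nu\int_{T+h}^{T+h+\nu}\iota(s,t)\,dt-\frac1\nu\int_h^{h+\nu}\iota(s,t)\,dt\ \ge\ \iota(s,T)-C(h+\nu).$$
Finally, $T^2\varphi/\nu\le T\sqrt\varphi=o(T)$. ∎

### A.4. Proof of Theorem 1

Let $\epsilon=p^{-\beta}$ and $X^\circ=X+\sqrt{\epsilon/\tau}\,g$, with $g$ an independent standard normal vector. Adding independent noise does not decrease differential entropy, so
$$I(\theta;X\mid X^\circ)=I(\theta;X)-I(\theta;X^\circ)\le\tfrac12\log\det(\mathrm{Id}+\epsilon\Omega)\le\tfrac12\bar\omega p\epsilon .$$
Put $q_k=\mathrm P(\theta_k\ne0\mid X,X^\circ,\theta_{<k})$ and $q_k^\circ=\mathrm P(\theta_k\ne0\mid X^\circ,\theta_{<k})$. Let $\mathrm{kl}$ denote the divergence between Bernoulli laws. The chain rule and data processing give $\sum_k\mathrm E\,\mathrm{kl}(q_k,q_k^\circ)\le\bar\omega p\epsilon/2$. The Donsker–Varadhan inequality gives
$$\mathrm{kl}(q,q^\circ)\ge tq-e^tq^\circ\qquad\text{for all }t.\tag{A.8}$$

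Let $\mathcal R=\mathcal R(X)$ attain (2.1), and let $E_k=\{q_k^\circ>p^{-\gamma/2}\}$. Apply (A.8) on $\{k\in\mathcal R\}\cap E_k^c$ with $e^t=p^{\gamma/2}/\log p$. Then
$$\sum_k\mathrm P(\theta_k\ne0,\ k\in\mathcal R,\ E_k^c)\le\frac{(\bar\omega/2+1)\,p\epsilon}t=o(p\epsilon).$$

It remains to show that $\mathrm P(E_k\mid\theta_k=a)=o(1)$ uniformly when $a^2\omega_k(\beta)\le\beta-\gamma$. By Markov's inequality, $\mathrm P(E_k\mid\theta_k=0)\le2p^{-\beta+\gamma/2}$. Consider the log likelihood ratio of $(X^\circ,\theta_{-k})$ for $\theta_k=a$ against $\theta_k=0$. Under $\theta_k=a$ it is $\mathrm N(D,2D)$, with $D=a^2\omega_k(\beta)\log p$. It exceeds $(\beta-3\gamma/4)\log p$ with probability $o(1)$. Hence $\mathrm P(E_k\mid\theta_k=a)\le o(1)+2p^{-\gamma/4}$. ∎

### A.5. Proof of Theorem 2

We have $1/2\le Q_{kk}\le\bar\omega$ and $\sum_lQ_{kl}^2\le\bar\omega p^b$. Let $c_0=(\sqrt{\beta+\gamma}-\sqrt\beta)/6$ and $\eta<1/2$. Write
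$$U_k=[Q(X-\mathrm E\theta)]_k=Q_{kk}\theta_k+B_k+B_k'+\xi_k+o(1),$$
where the remainder is deterministic and
$$B_k=\sum_{l\ne k:\,|Q_{kl}|>\eta}Q_{kl}\theta_l,\qquad B_k'=\sum_{l:\,|Q_{kl}|\le\eta}Q_{kl}(\theta_l-\mathrm E\theta_l).$$
Here $\xi_k$ is centered normal with variance $(Q\Sigma Q)_{kk}/\tau\le Q_{kk}/\tau$. By hypothesis, $\mathrm P(B_k\ne0)\le p^{-\beta+o(1)}$.

The sum $B_k'$ has variance at most $Cp^{b-\beta}$, and its terms are bounded by $\eta'=2\eta\sqrt{\bar r}$. Bennett's inequality gives
$$\mathrm P(|B_k'|>c_0)\le2\{Cp^{b-\beta}/(c_0\eta')\}^{c_0/\eta'}\le1/p$$
for a small enough fixed $\eta$ and all large $p$.

Select $k$ if $|U_k|>\sqrt{\beta Q_{kk}}+2c_0$ and $|X_k|>\sqrt{\underline r}/2$. Given $\theta_k=0$, the variables $X_k$ and $B_k$ are independent. So a null coordinate is selected with probability at most
$$2p^{-\beta}+p^{-1}+p^{-\beta-\underline r/4+o(1)},$$
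and $\mathrm E|\mathcal R|=O(p^{1-\beta})$. A signal with $a^2Q_{kk}>\beta+\gamma$ has $|a|Q_{kk}>\sqrt{\beta Q_{kk}}+4c_0$, so it is selected with probability $1-o(1)$. The theorem follows from (2.2). ∎

### A.6. Proof of Theorem 3

For a grid amplitude $a$, let $\mathcal C_a=[a,a+1/G)$. For large $p$, the support of $\pi_p$ is covered by $O(\log p)$ such cells, with $|a|$ bounded away from $0$ and $\infty$. The cells with $\pi_p(\mathcal C_a)<\log^{-2}p$ have total mass $o(1)$. It suffices to prove, uniformly over the other cells, that
$$\frac1p\sum_k\mathrm P(W_k\ge p^{b-\gamma}\mid\theta_k\in\mathcal C_a)\ge\Lambda_a-o(1),\qquad \Lambda_a=\frac1p\sum_k\mathrm P(k\in\mathcal R'\mid\theta_k'\in\mathcal C_a).\tag{A.9}$$

*Step 1: choice of the run.* Since $K^J=p^{o(1)}$, the interval $[p^{1-\beta}\log p,\ p^{1-\beta'}\log^{-2}p]$ contains a progression of powers of $K$, with ratio $K^J$, whose length tends to infinity. By Lemma 1, $F$ is bounded and non-increasing along it. So some term $s$ has $F(s)-F(K^Js)=o(1)$.

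Consider the run $(a,s)$ on data (3.2) with a fixed admissible $m$, and write $N=N_J$. Its output $w$ is a function of
$$\mathcal D=\big((y_j+aAN)_{j\le J},\ (N_{j-1}-N_j)_{j\le J}\big).$$
The discarded decoys are independent of $N$ and the noise, so $I(N;\mathcal D)=s\,\iota(s,T)$.

*Step 2: embedding the second model.* Let $\pi_a=\pi_p(\cdot\mid\mathcal C_a)$ and $\lambda=\mathrm P(N_k\ge1)$. Let $\mathcal L$ be the law of one coordinate in the second model. Since $\lambda\le s/p\le p^{-\beta'}\pi_p(\mathcal C_a)$, the measure $(\mathcal L-\lambda\pi_a)/(1-\lambda)$ is a probability distribution. Draw $\theta''$ with i.i.d. coordinates from it, independently of everything else.

If $N_k=0$, put $\theta_k'=\theta_k''$. Otherwise draw $\theta_k'$ independently from $\pi_a$. Then $\theta'$ has i.i.d. coordinates with law $\mathcal L$. The vector $\rho=\theta'-aN-\theta''$ has independent coordinates, $\rho_k=0$ when $N_k=0$, and
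$$\mathrm E\rho_k^2\le C\,\frac sp\Big(G^{-2}+\frac sp+p^{-\beta'}\Big)=o(s/p).$$

Let $\sigma^2=1/T'-1/T\ge(1/c-1)/T$, and let $V=A\rho+\sigma g'$ with a new $g'\sim\mathrm N(0,\Gamma)$. With $\bar y$ the average of the $y_j$, put
$$y'=(\bar y+aAN-m)+A\theta''+V.$$
Then $(\theta',y')$ has exactly the law of the second model, and $y'$ is a function of $(\mathcal D,\theta'',V)$.

The vector $\theta''$ is independent of $(N,\mathcal D)$. Also, $V$ is independent of $(N,\mathcal D,\theta'')$ given $\rho$. Therefore
$$\begin{aligned}I(N;\mathcal D,\theta'',V)&\le s\,\iota(s,T)+I(\rho;V)\\&\le s\,\iota(s,T)+\frac{\mathrm E\|\Gamma^{-1/2}A(\rho-\mathrm E\rho)\|^2}{2\sigma^2}=s\,\iota(s,T)+o(s\log p).\end{aligned}\tag{A.10}$$
The last step uses only the independence of the $\rho_k$ and the bound on the column norms. Any randomization in $\mathcal R'$ adds no information about $N$.

*Step 3: the weights find what $\mathcal R'$ finds.* Let $f_k=\{w_k+p^b\,\mathbf 1(k\in\mathcal R')\}/2$. Then $\sum_kf_k\le p$, and
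$$\log f_k\ge\log w_k-\log2+\frac\gamma2\log p\cdot\mathbf 1(k\in\mathcal R',\ w_k<p^{b-\gamma/2}).$$
Sum over $k\in N$ and take expectations. Lemma 1(c) and (A.10) bound the left side from above, and Lemma 3 bounds the first term on the right from below. The terms $s\,\iota(s,T)$ cancel, leaving
$$\mathrm E\sum_{k\in N}\mathbf 1(k\in\mathcal R',\ w_k<p^{b-\gamma/2})=o(s).$$

Given any positive value of $N_k$, the pair $(\theta',y')$ follows the second model conditioned on $\theta'_k\in\mathcal C_a$. Hence $\mathrm E\sum_{k\in N}\mathbf 1(k\in\mathcal R')=s\Lambda_a$, and
$$\frac1s\,\mathrm E\sum_{k\in N}\mathbf 1(w_k\ge p^{b-\gamma/2})\ge\Lambda_a-o(1).\tag{A.11}$$

*Step 4: from decoys to true signals.* Let $\psi_k(m)$ be the probability that the run returns $w_k\ge p^{b-\gamma/2}$ when the mean in (3.2) is $m$. The Poisson law satisfies $\mathrm E\{N_k\phi(N_k)\}=(s/p)\,\mathrm E\phi(N_k+1)$. One more surviving decoy at $k$ adds $aA_k$ to every $y_j+z_j$. So (A.11) says that
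$$\frac1p\sum_k\psi_k(m+aA_k)\ge\Lambda_a-o(1),\tag{A.12}$$
uniformly in admissible $m$.

Under (C1), $A\theta=A(\theta-\mathrm E\theta)+(p\,\mathrm E\theta_1/a)\,\bar v$. Both $\mathrm E\|A(\theta-\mathrm E\theta)\|^2$ and $|p\,\mathrm E\theta_1/a|$ are $O(p^{1-\beta})=o(s)$. So $A\theta$ is admissible with probability $1-o(1)$, and we may average (A.12) over $m=A\theta$.

Compare data with random mean $A\theta+aA_k$ to the actual data given $\theta_k\in\mathcal C_a$. Their total variation distance is at most $p^{-\beta}+C\sqrt T/G=o(1)$. Finally, $W_k\ge w_k/(C\log^3p)\ge p^{-\gamma/2}w_k$ for large $p$. This proves (A.9). ∎

### A.7. Proof of Theorem 4

(i) Fix $\kappa$ and condition on $W$, which is independent of $X^{(0)}$ when $\delta$ is fixed. Put $c_k=\alpha'W_k/p$. By maximality of $R$ we have $|\mathcal R_\kappa|=R$, so
$$\frac{\mathbf 1(k\in\mathcal R_\kappa)}{R\vee1}\le\frac{\mathbf 1(P_k\le c_kp)}{\lceil P_k/c_k\rceil}.$$
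The right side is non-increasing in $P_k$. For $k\notin S$, $P_k$ is stochastically at least uniform, because $\sigma_{kk}\le1$. So the expectation is at most $c_k\sum_{i\le p}1/i$.

Summing over $k$ shows that $\mathcal R_\kappa$ has FDR at most $\alpha/G$. The false discovery proportion of a union is at most the sum of the proportions of its members, which proves (i).

(ii) Choose $\kappa_0$ with $(\beta-\beta')/\underline r<\kappa_0<1-c$, and grid values $\kappa\to\kappa_0$. Choose $\gamma\in(0,\beta')$ with $4\gamma<\kappa_0\underline r-(\beta-\beta')$.

Let $\Gamma=\hat\Omega^{1/2}\Sigma\hat\Omega^{1/2}$. By (C3), there is $\eta_p\to0$ such that $\|\Gamma-\mathrm{Id}\|\le\eta_p$ with probability $1-o(1)$. Condition on such an $\hat\Omega$. Then $\hat\Omega\preceq(1+\eta_p)\Omega$, so (D) holds.

After rescaling and multiplication by $A$, model (1.1) with parameters $(\beta',\sqrt c\,\pi_p)$ is the second model of Theorem 3 with $T'=c\tau$. Here $T'/T\to c/(1-\kappa_0)<1$. Apply Theorem 3 to the rule attaining (2.1), with $b=\beta'-\gamma$. Each signal also has $P_k\le p^{-\kappa_0\underline r+\gamma}$ with probability $1-o(1)$. So the set
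$$\mathcal G=\{k\in S:\ W_k\ge p^{\beta'-2\gamma},\ P_k\le p^{-\kappa_0\underline r+\gamma}\}$$
satisfies $\mathrm E|\mathcal G|\ge p^{1-\beta}\{\mathrm{TPR}^*(\beta',\sqrt c\,\pi_p)-o(1)\}$.

If $|\mathcal G|\ge p^{1-\beta-\gamma}$ and $p$ is large, every $k\in\mathcal G$ has
$$\alpha'W_k|\mathcal G|/p\ \ge\ \alpha'p^{\beta'-\beta-3\gamma}\ \ge\ P_k .$$
Then $R\ge|\mathcal G|$ and $\mathcal G\subset\mathcal R_\kappa$. In all cases, therefore, $|\mathcal R_\kappa\cap S|\ge|\mathcal G|-p^{1-\beta-\gamma}$. Taking expectations proves (ii). ∎

### A.8. Proof of Theorem 5

Theorem 4(i) gives $\mathrm{FDR}\to0$. For small $\gamma>0$, Theorem 4(ii) with $\underline r=r$ and $c=1-2\gamma/r$, together with (2.2), gives
$$\mathrm{TPR}^*(\beta-\gamma,r-2\gamma)-o(1)\le\mathrm{TPR}^{\rm DARE}(\beta,r)\le\mathrm{TPR}^*(\beta,r)+o(1).$$
Part (i) follows from the first inequality and (2.2).

For (ii), the second inequality and bounded convergence show that the positive part of $\mathrm{TPR}^{\rm DARE}-\mathrm{TPR}^*$ has integral $o(1)$. Translating $\mathcal K$ by $(-\gamma,-2\gamma)$ changes the integral of a function with values in $[0,1]$ by at most $C\gamma$. So the first inequality gives
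$$\limsup_{p\to\infty}\iint_{\mathcal K}(\mathrm{TPR}^*-\mathrm{TPR}^{\rm DARE})\,d\beta\,dr\le C\gamma .$$
Letting $\gamma\to0$ completes the proof. ∎

### A.9. Proof of (5.1)

All but at most $2q$ eigenvalues of $\Omega$ equal one. By symmetry, $\omega_k(\beta)\le1+2p^{\beta-1/2}$. For $\beta<1/2$, Theorem 1 therefore excludes $r<\beta$, while thresholding the $X_k$ succeeds for $r>\beta$.

Let $\beta>1/2$. Theorem 1 excludes $r<\beta/(1+2c)$. By sufficiency, (1.1) is equivalent to observing $\theta$, $\sqrt c$ times the row sums and $\sqrt c$ times the column sums, all with independent $\mathrm N(0,1/\tau)$ errors.

The first group of observations carries information at most $rp^{1-\beta}\log p$. Each of the other two carries at most the entropy of $q$ independent Binomial$(q,p^{-\beta})$ variables, which is $\{\beta-1/2+o(1)\}p^{1-\beta}\log p$. The groups are independent given $\theta$, so
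$$I(\theta;X)\le\{r+2\beta-1+o(1)\}\,p^{1-\beta}\log p .$$
On the other hand, $I(\theta;X)\ge\sum_kI(\theta_k;X)$. Let $\mathcal R$ attain (2.1), and apply (A.8) on $\{k\in\mathcal R\}$ with $q^\circ=p^{-\beta}$ and $e^t=p^\beta/\log p$. This gives
$$I(\theta;X)\ge\{\beta\,\mathrm{TPR}^*-o(1)\}\,p^{1-\beta}\log p .$$
Hence $\mathrm{TPR}^*\to1$ requires $r\ge1-\beta$.

Conversely, select a coordinate if its own observation, its row observation and its column observation all exceed $1-\gamma$ times the mean that a single signal would produce. Signals are selected with probability $1-o(1)$. For a null coordinate the three events are independent, so it is selected with probability at most
$$p^{-(1-\gamma)^2r}\big\{p^{1/2-\beta}+p^{-(1-\gamma)^2cr}\big\}^2 .$$
If $r>\max\{1-\beta,\ \beta/(1+2c)\}$, this is $o(p^{-\beta})$ for small $\gamma$. Then (2.2) gives $\mathrm{TPR}^*\to1$. ∎
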